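# Approximating Optimization Queries Under Aggregation Constraints in Time Single-Exponential in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

An OPAC (*optimization under parametric aggregation constraints*) query asks for a most profitable set of tuples whose attribute sums respect given upper bounds. We study how the cost of an approximate answer grows with the constraints.

For nonnegative attributes and profits and $0<\epsilon\le 1/2$, we give a randomized algorithm whose answer exceeds each bound by a factor of at most $1+\epsilon$ and has at least $1/(1+\epsilon)$ of the optimal profit. Its running time is $(1/\epsilon)^{O(r)}$ times a polynomial in the input length. Here $r$ is the *rank* of the attribute matrix, and the number of constraints is arbitrary. To our knowledge, no single-exponential bound has been published even with the number of constraints in place of $r$.

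Our main tool is geometric. A symmetric convex error tolerance can be shared adaptively among $k$ successive approximations so that, in terms of Gaussian measure, each receives a part of order $1/\sqrt k$ instead of $1/k$.

## 1 Introduction

Many database requests concern a set of tuples as a whole, such as a shipment, a portfolio or a plan. Guha, Gunopulos, Koudas, Srivastava and Vlachos [12] formalized such requests as OPAC queries. They concentrated on the multi-attribute knapsack case, and accepted answers that relax the bounds and the profit by small factors. With $n$ constrained attributes whose sums range up to $D$, their index has up to $O(\log D/\epsilon)^n$ entries, computed by pseudo-polynomial dynamic programming. The number of attributes is therefore the main obstacle to their approach. That number can be large even when the data is simple.

**Example 1** Each tuple describes a computing job by its revenue and its power draw in every hour of a year. A query supplies a power limit for each hour and asks for the most profitable set of jobs, so it has 8760 constraints. If every power curve is a linear combination of twelve basic patterns, the attribute matrix has rank at most twelve. All 8760 limits may still matter. ■

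For a relation with $N$ tuples, rounding and dynamic programming give an approximate answer in time $(N/\epsilon)^{O(n)}$ [19]. Bringmann, Kulik and Węgrzycki [6] recently obtained $N(\log N/\epsilon)^{O(n)}$. A routine argument, recalled in section 4.1, gives $(r/\epsilon)^{O(r)}$ times a polynomial for rank $r$.

All these bases exceed what the required precision suggests, since only $O(1/\epsilon)^r$ feasible sums can be told apart at precision $\epsilon$. The excess comes from accumulating error. An answer is assembled in many steps, and each step has to be far more precise than the final result.

In this paper we remove that excess. Our contributions are the following:

- For nonnegative data, we give a randomized algorithm that answers knapsack OPAC queries, within a factor $1+\epsilon$ on the bounds and on the profit, in time $(1/\epsilon)^{O(r)}$ times a polynomial. For fixed $\epsilon$ this is polynomial up to rank $O(\log N)$. The bounds above are polynomial only up to $O(\log N/\log\log N)$ constraints or rank.
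- The algorithm also handles lower bounds on attributes that have upper bounds, with error $\epsilon$ times the upper bound. It handles a $d\times d$ semidefinite packing constraint in time $(1/\epsilon)^{O(d^2)}$ times a polynomial.
- We prove the square-root rule for sharing a tolerance (Lemmas 4 and 5). It holds in every norm, and the errors need not be random or independent.

The result is asymptotic. The constant in the exponent is large, and we make no claim of practical speed.

Section 2 gives definitions and background, and section 3 states our results. Section 4 contains the algorithm and its analysis. Section 5 discusses related work, and section 6 concludes.

## 2 Definitions

A relation $R$ has $N$ tuples. Tuple $t$ has an attribute vector $a_t\in\mathbb Q_{\ge0}^n$ and a rational profit $p_t\ge0$. For $S\subseteq R$, write $a(S)$ and $p(S)$ for the sums over $S$. The *rank* $r\ge1$ of $R$ is the dimension of the span of the $a_t$. Vectors are compared coordinatewise, and poly denotes a fixed polynomial in the input length.

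**Definition 1 ($\epsilon$-Accurate Answer, after [12])** A query is a vector $c\in\mathbb Q^n_{\ge0}$, with optimum $\mathrm{OPT}=\max\{p(S):a(S)\le c\}$. A set $S$ is an *$\epsilon$-accurate answer* if $a(S)\le(1+\epsilon)c$ and $(1+\epsilon)p(S)\ge\mathrm{OPT}$. ■

In a Euclidean space with norm $|\cdot|$, let $\gamma_\sigma$ be the centered Gaussian measure with covariance $\sigma^2I$. A set $M$ is *symmetric* if $M=-M$. For symmetric convex $M$, the measure $\gamma_\sigma(M)$ is nonincreasing in $\sigma$. Averaging the density at $z+y$ and $z-y$ gives

$$\gamma_\sigma(z+M)\ge e^{-|z|^2/(2\sigma^2)}\gamma_\sigma(M).\tag{1}$$

We use the following known results. All implied constants are absolute.

**Fact 1 (Prékopa [21])** Marginals and convolutions of log-concave functions are log-concave. In particular, if $X$ has a symmetric log-concave density and $M$ is symmetric and convex, then $\Pr[X\in z+M]\le\Pr[X\in M]$ for all $z$.

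**Fact 2 (standard; see [15] for sampling)** A real log-concave variable $X$ has $\Pr[X\ge\mathbb EX]\ge1/e$. If $X\ge0$, then $\mathrm{Var}\,X\le(\mathbb EX)^2$. A uniform or log-linear density on a rational polyhedron can be sampled to total variation error $\delta$ in time polynomial in the input length and $\log(1/\delta)$. Polynomially many samples determine its covariance matrix within any fixed factor.

**Fact 3 (sharp reverse Young inequality [5, 4])** Let $0<\alpha<1$ and $\beta=2\alpha/(1+\alpha)$. Among functions $\phi\ge0$ with $0<\|\phi\|_\beta<\infty$, the ratio $\|\phi*\phi\|_\alpha/\|\phi\|_\beta^2$ is minimized by the Gaussians $e^{-s|x|^2}$, $s>0$.

**Fact 4 (Pisier [20, Chapter 7])** For every symmetric convex body $K$ of dimension $r$ there is a centered ellipsoid $\mathcal E$ with the following property. For all $u\ge1$, $K$ is covered by $e^{O(r/u)}$ translates of $u\mathcal E$, and $\mathcal E$ is covered by $e^{O(r/u)}$ translates of $uK$.

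**Fact 5 (slicing theorem, Klartag and Lehec [14])** A log-concave density on $\mathbb R^d$ with covariance $\Sigma$ is bounded by $e^{O(d)}/\sqrt{\det\Sigma}$.

We describe the algorithm with exact real samples. Sampling errors can be made negligible by Fact 2. Every function that we minimize is Lipschitz, so truncating its argument to polynomially many bits adds a negligible amount to the evaluation errors treated in section 4.4.

## 3 Problem Statement

We solve a two-sided feasibility problem, in which the profit can be one of the attributes.

**Theorem 1** *Let $R$ have nonnegative attributes and rank $r$. Let $0\le\underline c\le c$ be rational vectors and let $0<\epsilon\le1/2$. Suppose some $S^*\subseteq R$ satisfies $\underline c\le a(S^*)\le c$. Then a randomized algorithm running in time $(1/\epsilon)^{O(r)}\,\mathrm{poly}$ finds, with probability at least $1/2$, a set $S$ with*
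$$\underline c-\epsilon c\le a(S)\le c+\epsilon c .$$

The output can be checked, so repetition makes the failure probability as small as desired.

**Corollary 1** *For nonnegative attributes and profits and $0<\epsilon\le1/2$, an $\epsilon$-accurate answer can be found with probability at least $1/2$ in time $(1/\epsilon)^{O(r)}\,\mathrm{poly}$.*

**Proof:** Delete the tuples with $a_t\not\le c$. Then $p_{\max}\le\mathrm{OPT}\le Np_{\max}$. Make the profit an attribute, which raises the rank by at most one. Give it the bounds $P/(1+\epsilon)$ and $P$, and try every $P=p_{\max}(1+\epsilon)^i$ up to $(1+\epsilon)Np_{\max}$. For one of these values an optimal set is feasible, and Theorem 1 returns profit at least $(1-2\epsilon)\mathrm{OPT}$. Keep the most profitable output that passes the check, and run the procedure with $\epsilon/4$ in place of $\epsilon$. ■

**Corollary 2** *Let each tuple carry a nonnegative profit and a positive semidefinite $d\times d$ matrix $X_t$, and let the constraint be $\sum_{t\in S}X_t\preceq I$. For $0<\epsilon\le 1/2$, a set with $\sum_{t\in S}X_t\preceq(1+\epsilon)I$ and at least $1/(1+\epsilon)$ of the optimal profit can be found with probability at least $1/2$ in time $(1/\epsilon)^{O(d^2)}\,\mathrm{poly}$.*

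**Proof:** Put $\delta=\epsilon/8$ and take a $\delta$-net of $(1/\delta)^{O(d)}$ unit vectors $v$. Use the attributes $v^{\mathsf T}X_tv$, each with bound 1. They are nonnegative and have rank at most $d^2$. A $\delta$-accurate answer has largest eigenvalue at most $(1+\delta)/(1-2\delta)\le1+\epsilon$. ■

## 4 Efficient Answers to Queries of Low Rank

We prove Theorem 1 in three steps:

- We reduce the query to choosing at most one tuple from each of a few lists, and construct a distribution from which small partial sums are easy to guess.
- We show how $k$ subproblems can share one tolerance.
- We split the lists recursively. Partial sums shrink by a factor of about $k$ per level, while tolerances shrink by only about $\sqrt k$. The numbers of bits guessed at successive levels therefore have sum $O(r)$.

It suffices to reach error $3\epsilon$ with constant probability.

### 4.1 Preprocessing $R$

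Delete the tuples with $a_t\not\le c$ and the attributes with $c_i=0$, and scale so that $c=(1,\dots,1)$. Let $V$ be the span of the remaining vectors and reset $r=\dim V$. The case $r=0$ is trivial. Put
$$\|x\|=\max_i|x_i|,\qquad K=\{x\in V:\|x\|\le1\},\qquad V_+=\{x\in V:x\ge0\}.$$
Distances and Lipschitz constants refer to $\|\cdot\|$. The cone $V_+$ has interior points in $V$, since it contains the $a_t$.

Choose $r$ coordinates whose determinant, as functionals on $V$, is largest in absolute value. By Cramer's rule, every coordinate is a combination of these with coefficients in $[-1,1]$. Their sum therefore bounds $\|x\|$ on $V_+$, and

$$\sum_{t\in S^*}\|a_t\|\le r.\tag{2}$$

**Lists.** Call a tuple *light* if $\|a_t\|\le\epsilon/r$, and *heavy* otherwise. By (2), $S^*$ has at most $r^2/\epsilon$ heavy tuples. As in color-coding [1], distribute the heavy tuples at random among $m=\lceil r^2/\epsilon\rceil^2$ lists. With probability at least $1/2$, no list receives two tuples of $S^*$. Assume this from now on.

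A *choice* takes at most one tuple from each list. We denote a choice by its sum, and store its tuples with it. Let $x^*$ be the choice formed by the heavy tuples of $S^*$. Define
$$g(x)=\max\Big(\|x\|,\ \max_i(1+\underline c_i-x_i)\Big),\qquad f(x)=\max\Big(\|x\|,\ \min_{0\le y\le1}g\big(x+\textstyle\sum_{t\text{ light}}y_ta_t\big)\Big).$$
The function $f$ is convex, 1-Lipschitz and computable by linear programming. It satisfies $f\ge\|\cdot\|$ and $f(x^*)\le1$.

*It suffices to find a choice $a$ with $f(a)\le1+2\epsilon$.* Given such a choice, take a minimizing $y$. Passing to a basic solution with the same $\sum y_ta_t$ leaves at most $r$ fractional entries. Dropping them moves the sum by at most $\epsilon$. This gives a set $S$ with $g(a(S))\le1+3\epsilon$, as required.

**Easy cases.** Scan the lists in order. After each list, keep a maximal $(\epsilon/m)$-separated family among the extended choices of norm at most 2. By a volume comparison it has at most $(1+4m/\epsilon)^r$ members. After $i$ lists, some member is within $i\epsilon/m$ of the corresponding prefix of $x^*$. This solves the problem in time $(r/\epsilon)^{O(r)}\,\mathrm{poly}$.

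Let $b$ be a sufficiently large absolute integer constant. The scan already proves Theorem 1 unless

$$r\text{ is sufficiently large in terms of }b,\qquad 1/\epsilon\le r^{1/(5\log_2b)},\qquad N<r^r.\tag{3}$$

We assume (3) below.

**A distribution for guessing.** Consider functionals $\lambda(x)=\sum_i\lambda_ix_i$ with $\lambda_i>0$ and $\sum_i\lambda_i=r$. Let $Y$ have density $e^{-\lambda(y)}/Z(\lambda)$ on $V_+$. Scaling gives $Z(s\lambda)=s^{-r}Z(\lambda)$. Hence $\mathbb Ee^{s\lambda(Y)}=(1-s)^{-r}$ for $s<1$, and $\mathbb E\lambda(Y)=r$.

**Lemma 1** *In polynomial time, with probability at least $0.99$, we can find $\lambda$ such that $\mathbb EY_i\le10$ for all $i$.*

**Proof:** Start with $\lambda_i=r/n$. Estimate every $\mathbb EY_i$ within 10 percent, using Fact 2. If all estimates are at most 9, stop. Otherwise we have found an $i$ with $\mathbb EY_i\ge8$. Replace $\lambda(x)$ by $(\lambda(x)+x_i/4)/(1+\frac1{4r})$. By Fact 2, this multiplies $Z$ by
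$$\left(1+\tfrac1{4r}\right)^r\mathbb Ee^{-Y_i/4}\le e^{1/4}\left(1-\tfrac{1-e^{-2}}e\right)<e^{-1/8}.$$
On $V_+$, $\lambda$ never exceeds $n$ times its initial value. So $Z$ never falls below $n^{-r}$ times its initial value, and there are at most $8r\ln n$ updates. ■

Fix this $\lambda$, and let $W=Y-Y'$ for an independent copy $Y'$ of $Y$. By sampling, choose the Euclidean structure on $V$ so that $\frac12I\preceq\mathrm{Cov}\,W\preceq I$. All Gaussian measures refer to this structure. Each coordinate of $W$ has variance at most 200, so $\|x\|\le20|x|$.

The *mass* of a choice is the sum of $\lambda(a_t)+\|a_t\|$ over its tuples. By (2), $x^*$ has mass at most $2r$.

**Lemma 2** *There is an absolute constant $C_1$ such that $\gamma_\sigma(K)\ge\exp(-C_1r\sigma^{1/4})$ for $0<\sigma\le1$.*

**Proof:** Let $\bar y=\mathbb EY$ and $s\ge4$. Let $\phi$ be the density of $U=Y+sY'$, and $\psi$ that of $(1+s)Y$. Log-concavity of $\phi$ and nonnegativity of relative entropy give
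$$\ln\phi(\mathbb EU)\ge\mathbb E\ln\phi(U)\ge\mathbb E\ln\psi(U)=-r-\ln Z-r\ln(1+s).$$
Let $B$ be the event $Y\le(1+s)\bar y$. The convolution formula gives
$$\phi(\mathbb EU)=Z^{-1}s^{-r}e^{-r-r/s}\,\mathbb E\big[1_B\,e^{\lambda(Y)/s}\big].$$
Therefore $\mathbb E[1_Be^{\lambda(Y)/s}]\ge\big(e^{1/s}/(1+1/s)\big)^r\ge1$, and Cauchy–Schwarz yields $\Pr[B]\ge(1-2/s)^r$.

Take $s=4r/d$ for an integer $1\le d\le r$. Then $\Pr[B]\ge e^{-d}$, and on $B$ all coordinates of $Y$ lie in $[0,50r/d]$. Hence
$$\Pr[W\in(50r/d)K]\ge e^{-2d}.$$

Let $\mathcal E$ be the ellipsoid of Fact 4, with semi-axes $\rho_1\le\dots\le\rho_r$. Taking $u=r/d$, some translate of $50(r/d)^2\mathcal E$ contains $W$ with probability at least $e^{-O(d)}$. Project onto the span of the $d$ shortest axes. The projection of this translate has volume at most $\big(O(1)(r/d)^2\rho_d/\sqrt d\big)^d$. The projection of $W$ has density at most $e^{O(d)}$, by Fact 5. It follows that
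$$\rho_d/\sqrt r=\Omega\big((d/r)^{5/2}\big).$$

The box with half-sides $\rho_d/\sqrt r$ lies in $\mathcal E$. A standard normal variable $X$ has $-\ln\Pr[|X|\le v]=O(v^{-1/3})$ for all $v>0$. Thus, for every $\sigma>0$,
$$-\ln\gamma_\sigma(\mathcal E)\le O(\sigma^{1/3})\sum_{d=1}^r(r/d)^{5/6}=O(r\sigma^{1/3}).$$
Finally, $\mathcal E/u$ is covered by $e^{O(r/u)}$ translates of $K$. Fact 1 gives $\gamma_\sigma(K)\ge e^{-O(r/u)}\gamma_{\sigma u}(\mathcal E)$. Take $u=\sigma^{-1/4}$. ■

**Lemma 3** *Let $M$ be symmetric and convex with $\gamma_\sigma(M)\ge e^{-L}$. For $x,x'\in V_+$ and $\tau>0$,*
$$\Pr\big[\tau W\in x-x'+\tfrac12M\big]\ge\tfrac12\exp\big(-L-16r\tau^2/\sigma^2-\lambda(x+x')/\tau\big).$$

**Proof:** The Euclidean ball of radius $\tau\sqrt{2r}$ contains $\tau W$ with probability at least $1/2$. Take a maximal set of points $z$ in this ball whose translates $z+M/4$ are disjoint. By (1), each translate has $\gamma_{\sigma/4}$-measure at least $\exp(-L-16r\tau^2/\sigma^2)$, which bounds their number. The sets $z+M/2$ cover the ball, so Fact 1 proves the claim for $x=x'=0$.

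For $y\in V_+$, the density of $\tau Y$ at $y+x$ is $e^{-\lambda(x)/\tau}$ times its density at $y$. Shifting $\tau Y$ by $x$ and $\tau Y'$ by $x'$ gives the general case. ■

### 4.2 Sharing a Tolerance

Suppose the total error must lie in a symmetric convex set $D$, and an error $z$ has already been made. The remaining room in both directions is the Macbeath region [16]
$$M_D(z)=\{y:z+y\in D,\ z-y\in D\}.$$

**Definition 2 (Erosion)** The *$(\delta,L)$-erosion* of $D$ is $\{z:\gamma_\delta(M_D(z))\ge e^{-L}\}$. ■

The erosion is symmetric and contained in $D$. It is convex by Fact 1.

**Lemma 4** *Let $T$ be symmetric and convex with $\gamma_\sigma(T)\ge e^{-L}$, where $L\ge2k$. After $k$ successive $\big(\sigma/(3\sqrt k),\,16L\big)$-erosions, the set still contains $0$.*

**Proof:** We first show that, for $0<\alpha<1$, $s>0$ and any convex $D$ of positive measure,

$$\int\gamma_{s\sqrt\alpha}\big(M_D(z)\big)^\alpha\,d\gamma_s(z)\ \ge\ \gamma_{s\sqrt{1+\alpha}}(D)^{1+\alpha}.\tag{4}$$

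Put $\phi_0(x)=e^{-|x|^2/(4\alpha s^2)}$ and $\phi=1_D\phi_0$. The parallelogram law gives
$$(\phi*\phi)(2z)=(\phi_0*\phi_0)(2z)\cdot\gamma_{s\sqrt\alpha}(M_D(z)),$$
and $(\phi_0*\phi_0)(2z)$ is proportional to $e^{-|z|^2/(2\alpha s^2)}$. So the left side of (4) equals $\|\phi*\phi\|_\alpha^\alpha/\|\phi_0*\phi_0\|_\alpha^\alpha$. With $\beta=2\alpha/(1+\alpha)$ we also have $\|\phi\|_\beta^\beta/\|\phi_0\|_\beta^\beta=\gamma_{s\sqrt{1+\alpha}}(D)$. Fact 3 now gives (4).

Let $\alpha=1/(2k)$ and $s_i=\sigma(1+\alpha)^{-i/2}$ for $0\le i\le2k$. Then $s_i\sqrt\alpha\ge\sigma/\sqrt{2ek}\ge\sigma/(3\sqrt k)$. Write $D^-$ for the erosion of $D$ with the parameters of the lemma. For $s=s_{i+1}$, the integrand in (4) is at most 1 on $D^-$, at most $e^{-16\alpha L}$ on $D\setminus D^-$, and zero outside $D$. Hence
$$\gamma_{s_i}(D)^{1+\alpha}\le\gamma_{s_{i+1}}(D^-)+e^{-16\alpha L}\gamma_{s_{i+1}}(D).$$

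Start with $D=T$ and perform $2k$ rounds. If the first term on the right is at least the second, replace $D$ by $D^-$. Otherwise keep $D$ and call the round *idle*.

Let $\ell_i=-\ln\gamma_{s_i}(D)$ for the set held after $i$ rounds. Every round satisfies $\ell_{i+1}\le(1+\alpha)\ell_i+\ln2$. In an idle round we may subtract $16\alpha L=8L/k$ from this bound. If $\nu$ rounds are idle, then
$$0\le\ell_{2k}\le e(L+2k\ln2)-8L\nu/k\le2eL-8L\nu/k.$$
So $\nu<k$. At least $k$ erosions took place, and the resulting set has positive measure. A nonempty symmetric convex set contains 0. ■

The algorithm needs this lemma at several scales at once, and for functions in place of sets.

**Definition 3 (Profiles)** A *profile* $\pi$ is a finite nonempty family of positive pairs $(\sigma_q,L_q)$, called scales and costs. A symmetric convex set $M$ is *$\pi$-large* if $\gamma_{\sigma_q}(M)\ge e^{-L_q}$ for all $q$. For a convex Lipschitz function $F$ on $V$, put
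$$M_F(x,h)=\{y:F(x+y)\le h,\ F(x-y)\le h\},\qquad \Phi_\pi F(x)=\min\{h:M_F(x,h)\text{ is }\pi\text{-large}\}.$$
The profile $\pi/4$ has the pairs $(\sigma_q/4,L_q)$. For positive weights $\omega_q$ with sum at most 1, the profile $\pi[k,\omega]$ has the pairs $\big(\omega_q\sigma_q/(3\sqrt k),\,16L_q\big)$. ■

Convexity gives $\Phi_\pi F\ge F$. By Fact 1, $\gamma_\sigma(M_F(x,h))$ is log-concave in $(x,h)$, so $\Phi_\pi F$ is convex. The operator $\Phi_\pi$ is monotone and commutes with translations and with adding constants. It therefore preserves Lipschitz bounds.

**Lemma 5** *If all costs of $\pi$ are at least $2k$ and $\pi'=\pi[k,\omega]$, then $\Phi_{\pi'}^kF\le\Phi_\pi F$.*

**Proof:** Fix $x$, and let $h=\Phi_\pi F(x)$ and $T=M_F(x,h)$. For each $q$, Lemma 4 gives successive erosions $T=D_0^q\supseteq\dots\supseteq D_k^q\ni0$. Put $D_i=\sum_q\omega_qD_i^q$.

We claim that $\Phi_{\pi'}^iF\le h$ on $x+D_i$. This holds for $i=0$ because $D_0\subseteq T$. Assume it for $i$, and let $z=\sum_q\omega_qz_q$ with $z_q\in D^q_{i+1}\subseteq D_i^q$. For each $q$ and each $y\in M_{D_i^q}(z_q)$, both points $z\pm\omega_qy$ lie in $D_i$. Thus $M_{\Phi^i_{\pi'}F}(x+z,h)$ contains $\omega_qM_{D_i^q}(z_q)$ for every $q$, and so it is $\pi'$-large. This proves the claim for $i+1$. The lemma follows from $0\in D_k$. ■

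The next lemma passes a tolerance to a subproblem whose correct sum $x$ is unknown. The vector $u$ will be the error of a guess.

**Lemma 6** *Let $h\ge\Phi_\pi F(p)$, $u\in\frac12M_F(p,h)$ and $G(y)=F\big(p+u+2(y-x)\big)$. Then $\Phi_{\pi/4}G(x)\le h$, and for all $y$,*
$$F(p+y-x)\le\tfrac12\big(G(y)+h\big).$$

**Proof:** Let $M=M_F(p,h)$. For $v\in M/4$ we have $u\pm2v\in M$, so $G(x\pm v)\le h$. Since $M/4$ is $\pi/4$-large, the first claim follows. For the second, $p+y-x$ is the midpoint of $p+u+2(y-x)$ and $p-u$, and $F(p-u)\le h$. ■

### 4.3 Query Answering

Set
$$k=2b,\qquad j_0=\max\big(16,\lceil\log_2(1/\epsilon)\rceil\big),\qquad k_0=2b^{j_0},\qquad J=\lceil3\log_br\rceil,\qquad\xi=\frac\epsilon{7k_0}.$$
Then $1/\xi=(1/\epsilon)^{O(1)}$. By (3), $j_0<J$, and both $2k_0$ and $16^J$ are at most $r^{1/4}$.

The algorithm cuts the sequence of lists into $k_0$ intervals, which are assigned depth $j_0$. Each later cut produces $k$ intervals and increases the depth by one. Intervals may be empty. A choice from an interval $I$ is *admissible at depth $j$* if $|I|\le1$ or its mass is at most $2rb^{-j}$.

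**Observation 1** Consider a choice of mass at most $\mu$ and a positive integer $s$. Its lists can be cut into $2s$ intervals, each of which is a single list or carries mass at most $\mu/s$. To do so, repeatedly remove the longest prefix of mass at most $\mu/s$, and then one more list. Each complete round removes mass greater than $\mu/s$. ■

**Profiles.** Let $q$ range over the powers of two in $(j_0,2J]$. The profile $\pi_0$ has the pairs
$$\big(\epsilon b^{-q/16},\ C_1rb^{-q/64}+2k_0\big).$$
By Lemma 2, $\epsilon K$ is $\pi_0$-large. Since $f$ is 1-Lipschitz,

$$\Phi_{\pi_0}f(x^*)\le1+\epsilon.\tag{5}$$

Let $\pi_0'=\pi_0[k_0,(1/q)_q]$ and $\pi_{j_0}=\pi_0'/4$. For $j_0\le j<J$, let $\pi'_j=\pi_j[k,(j/(2q))_q]$. Obtain $\pi_{j+1}$ from $\pi_j'/4$ by deleting the index $q=j+1$ if it is present. The profile $\pi_j$ then has only indices $q>j$, so the weights always sum to at most 1.

**Observation 2** Let $j_0\le j<J$ and $\Lambda_j=r2^{-j}+\sqrt r$. All costs of $\pi'_j$ are at most $\Lambda_j$, and some scale of $\pi'_j$ is at least $b^{-3j/4}$.

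**Proof:** Each cost equals
$$16^{j-j_0+2}\big(C_1rb^{-q/64}+2k_0\big)\le16^jC_1rb^{-j/64}+\sqrt r,$$
which is at most $\Lambda_j$ for large $b$. The smallest index satisfies $j<q\le2j$, and its scale is
$$\frac{\epsilon b^{-q/16}}{3q\sqrt{k_0}}\prod_{i=j_0}^j\frac i{24q\sqrt k}\ \ge\ 400^{-q}\,b^{-q/16-(j+1)/2}\ \ge\ 400^{-2j}b^{-21j/32}.$$
Here we used $\epsilon\ge2^{-q}$, $\prod_i(i/q)\ge q!/q^q\ge e^{-q}$, and $j\ge16$. For large $b$ the last expression is at least $b^{-3j/4}$. ■

**Tables for the first cut.** Draw $(1/\xi)^{O(r)}$ uniform points from $4K$ to form a set $\mathcal N$. The body $3K$ has a $(\xi/2)$-net of size at most $(1+12/\xi)^r$, and a sample hits each of the corresponding balls with probability $(\xi/8)^r$. So, with high probability, every point of $3K$ is within $\xi$ of $\mathcal N$.

Let $F_0=f$. For $1\le i\le k_0$ and $z\in\mathcal N$, use Lemma 7 below to compute a value $v_z$ with $0\le v_z-\Phi_{\pi_0'}F_{i-1}(z)\le\xi$. Put
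$$F_i(x)=\min\Big\{\sum_z\theta_zv_z+\Big\|x-\sum_z\theta_zz\Big\|\ :\ \theta\ge0,\ \sum_z\theta_z=1\Big\}.$$
This function is convex and 1-Lipschitz. It is evaluated by a linear program of size $(1/\epsilon)^{O(r)}\,\mathrm{poly}$.

Figure 1 gives the algorithm. Functions are passed as expressions, and their values are estimated on demand.

> **Algorithm AnswerQuery**
>
> (1) For every cut of the lists into intervals $I_1,\dots,I_{k_0}$, set $A_0=\{0\}$ and perform steps (2) and (3) for $i=1,\dots,k_0$.
>
> (2) For all $a\in A_{i-1}$ and $w\in\mathcal N$, form $r$ independent candidates $a+\mathrm{Search}\big(I_i,\ j_0,\ y\mapsto F_{k_0-i}(a+w+2y)\big)$.
>
> (3) Let $A_i$ be a maximal $\xi$-separated family among the candidates of norm at most 2.
>
> (4) Return the choice with least $f$ in any of the families $A_{k_0}$.
>
> **Algorithm Search**$(I,j,G)$
>
> (1) If $|I|\le1$ or $j=J$, consider all choices from $I$ with at most one tuple, and return the one with least estimated $G$.
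>
> (2) Otherwise perform $\lceil e^{3k\Lambda_j}\rceil$ independent trials of steps (3) and (4).
>
> (3) Cut $I$ at $k-1$ uniformly random positions into $I_1,\dots,I_k$, and set $a=0$.
>
> (4) For $i=1,\dots,k$: let $F=\Phi_{\pi'_j}^{k-i}G$, draw $w$ distributed as $b^{-7j/8}W$, and add $\mathrm{Search}\big(I_i,\ j+1,\ y\mapsto F(a+w+2y)\big)$ to $a$.
>
> (5) Among the final choices $a$ of all trials, return the one with least estimated $G$.

*Figure 1: Algorithms AnswerQuery and Search*

### 4.4 Correctness and Running Time

**Lemma 7** *Let $F$ be convex and $r$-Lipschitz, and let $\eta=r^{-O(1)}$ with $\eta\le1$. Let $\pi$ be one of our profiles, with largest cost $L$. Then $e^Lr^{O(1)}$ evaluations of $F$, each with error at most $\eta'$, determine $\Phi_\pi F(x)$ within $\eta'+\eta$, except with probability $e^{-r^2}$.*

**Proof:** Consider one pair $(\sigma_q,L_q)$, and put $\beta=e^{-L_q}\le1/4$. Let $Q=\max(F(x+y),F(x-y))$ for $y\sim\gamma_{\sigma_q}$. Let $H$ be the distribution function of $Q$, and let $h=\min\{h':H(h')\ge\beta\}$. The value $\Phi_\pi F(x)$ is the largest of these quantiles over $q$.

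We have $F(x)\le Q\le F(x)+20r|y|$ and $\sigma_q\le1$. Markov's inequality gives $H(h+\Delta)\ge1/2\ge2\beta$ for $\Delta=40r^{3/2}$. The function $H$ is log-concave by Fact 1, and $H<\beta$ to the left of $h$. Consequently
$$H(h+\eta)\ge\beta\,2^{\eta/\Delta},\qquad H(h-\eta)\le\beta\,2^{-\eta/\Delta}.$$
By the Chernoff bound, the empirical $\beta$-quantile of $O\big(r^2(\Delta/\eta)^2/\beta\big)$ samples is within $\eta$ of $h$ with the required probability. Changing each sample value by at most $\eta'$ changes that quantile by at most $\eta'$. ■

**Running time.** The Lipschitz constant doubles at each recursive call, so it stays below $2^J\le r$ and Lemma 7 always applies. The essential estimate is
$$\sum_{j=j_0}^{J-1}\Lambda_j\le r+J\sqrt r=O(r).$$
A call to Search at depth $j_0$ therefore generates $2^{O(r)}$ calls in total, since a call at depth $j$ makes at most $k\lceil e^{3k\Lambda_j}\rceil$ recursive calls and $k$ is constant.

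Every function involved is built from some $F_i$ by affine substitutions and at most $k$ operators $\Phi_{\pi'_j}$ for each $j$. One estimate of such a function unfolds into at most $\prod_j(e^{\Lambda_j}r^{O(1)})^k=2^{O(r)}$ evaluations of $F_i$.

AnswerQuery considers at most $(m+1)^{k_0}=2^{o(r)}$ cuts. The sets $\mathcal N$ and $A_i$ have size $(1/\xi)^{O(r)}$, and the costs in $\pi'_0$ are $O(r)$. The total time is thus $(1/\epsilon)^{O(r)}\,\mathrm{poly}$.

**Estimation errors.** By (3), Lemma 7 is invoked $N(1/\epsilon)^{O(r)}=e^{O(r\log r)}$ times. With probability $1-o(1)$, the run therefore coincides with an idealized run in which every failed estimate is corrected. We analyze the idealized run, in which each estimate has error at most $kJ\eta$. Put
$$\zeta_j=2kJ\eta\,(k+1)^{J-j},$$
and choose $\eta=r^{-O(1)}$ so that $\zeta_{j_0}\le\xi$.

**Lemma 8** *Let $x$ be a choice from $I$ that is admissible at depth $j$. With probability at least $1/2$, a call $\mathrm{Search}(I,j,G)$ returns a choice $a$ with $G(a)\le\Phi_{\pi_j}G(x)+\zeta_j$.*

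**Proof:** We use downward induction on $j$. A heavy tuple has mass greater than $\epsilon/r>2rb^{-J}$. So whenever step (1) applies, $x$ is among the choices considered there, and the claim follows from $G\le\Phi_{\pi_j}G$.

Otherwise consider one trial. By Observation 1, with probability at least $(m+1)^{-k}$ the cut divides $x$ into parts $x_1,\dots,x_k$ that are admissible at depth $j+1$. Write $x_{>i}=x_{i+1}+\dots+x_k$ and $h_i=\Phi_{\pi_j}G(x)+i\zeta_{j+1}$. After $i$ iterations of step (4), we want

$$\Phi_{\pi_j'}^{k-i}G(a+x_{>i})\le h_i.\tag{6}$$

For $i=0$ this is Lemma 5.

Suppose (6) holds for $i-1$. Let $F$ be the function of iteration $i$, and let $p=a+x_i+x_{>i}$. Then $\Phi_{\pi'_j}F(p)\le h_{i-1}$, so $M=M_F(p,h_{i-1})$ is $\pi'_j$-large. Observation 2 gives $\gamma_\sigma(M)\ge e^{-\Lambda_j}$ for $\sigma=b^{-3j/4}$. Also $\lambda(x_i+x_{>i})\le2rb^{-j}$. By Lemma 3, the vector $u=w-(x_{>i}-x_i)$ lies in $M/2$ with probability at least
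$$\tfrac12\exp\big(-\Lambda_j-16rb^{-j/4}-2rb^{-j/8}\big)\ge e^{-2\Lambda_j}.$$

The function passed to the recursive call is
$$G_i(y)=F(a+w+2y)=F\big(p+u+2(y-x_i)\big).$$
If $u\in M/2$, Lemma 6 gives $\Phi_{\pi_{j+1}}G_i(x_i)\le h_{i-1}$, because deleting a pair from a profile can only decrease $\Phi$. By induction, with probability at least $1/2$ the call returns $y$ with $G_i(y)\le h_i$. The second part of Lemma 6 then gives $F(a+y+x_{>i})\le h_i$, which is (6) for $i$.

A trial thus ends with $G(a)\le h_k$ with probability at least
$$(m+1)^{-k}\big(e^{-2\Lambda_j}/2\big)^k\ge e^{-3k\Lambda_j},$$
where we used $2(m+1)\le e^{\sqrt r}$. Some trial succeeds with probability at least $1-1/e$. Selecting by estimated values loses at most $2kJ\eta$, and $k\zeta_{j+1}+2kJ\eta\le\zeta_j$. ■

**Proof of Theorem 1:** Write $\Phi=\Phi_{\pi_0'}$. Since $\Phi F_{i-1}$ is convex and 1-Lipschitz, the definition of $F_i$ gives
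$$F_i\ge\Phi F_{i-1}\ \text{ on }V,\qquad F_i\le\Phi F_{i-1}+3\xi\ \text{ on }3K.$$
In particular, $F_i\ge f\ge\|\cdot\|$.

We claim that $F_i(x)\le\Phi^if(x)+3i\xi$ whenever $\Phi^if(x)\le3$. This is trivial for $i=0$. Assume it for $i-1$, and let $h=\Phi^if(x)\le3$. For every $y$ in the $\pi'_0$-large set $M_{\Phi^{i-1}f}(x,h)$, we have $F_{i-1}(x\pm y)\le h+3(i-1)\xi$. Hence $\Phi F_{i-1}(x)\le h+3(i-1)\xi$. Since $\|x\|\le f(x)\le3$, the claim follows. With Lemma 5 and (5), it gives
$$F_{k_0}(x^*)\le1+\epsilon+3k_0\xi.$$

By Observation 1, some cut divides $x^*$ into parts $x_1,\dots,x_{k_0}$ that are admissible at depth $j_0$. Put $h_i=1+\epsilon+(3k_0+4i)\xi\le1+2\epsilon$. For this cut, we show that each $A_i$ contains a choice $a$ with
$$F_{k_0-i}(a+x_{>i})\le h_i.$$
We have just proved this for $i=0$.

Given such an $a\in A_{i-1}$, let $F=F_{k_0-i}$, $p=a+x_i+x_{>i}$ and $h=h_{i-1}+2\xi$. Then $F(p)\le\Phi F(p)\le h_{i-1}$, so $2\xi K\subseteq M_F(p,h)$. Some $w\in\mathcal N$ is within $\xi$ of $x_{>i}-x_i\in K$. Lemma 6 applies with $u=w-(x_{>i}-x_i)$.

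By Lemmas 6 and 8, except with probability $2^{-r}$, one of the $r$ calls for this pair $(a,w)$ returns $y$ with
$$F(a+y+x_{>i})\le h_{i-1}+3\xi\le2.$$
Both $a+y$ and $x_{>i}$ are nonnegative, and $F\ge\|\cdot\|$. Hence $\|a+y\|\le2$. Step (3) keeps a choice within $\xi$ of $a+y$, which completes the induction.

At $i=k_0$ we obtain a choice with $f\le1+2\epsilon$, and section 4.1 turns it into the required set. The distribution into lists succeeds with probability at least $1/2$. All other failures together have probability at most $1/10$. Replacing $\epsilon$ by $\epsilon/3$ and repeating a constant number of times proves the theorem. ■

## 5 Related Work

OPAC queries and their accuracy model are due to Guha et al. [12], who built on the approximate Pareto sets of Papadimitriou and Yannakakis [19]. The same kind of query was later studied under the name of package queries [8].

The closest bound to ours is the $N(\log N/\epsilon)^{O(n)}$ algorithm of [6, Lemma 4.1]. It is nearly linear in $N$ and keeps one constraint exact, so it remains preferable for small $n$. Brinkop et al. [7] allow signed coefficients and lose nothing in the objective. They violate the constraints additively and take time doubly exponential in $n$. Dhar, Randolph and Węgrzycki [10] study exact integer programming with many constraints on a low-dimensional image. Randomized rounding [22] and its extension to dynamic programs [2] handle many packing constraints, with violation factors that grow with the instance. Dadush [9] solves approximate integer programming in single-exponential time, with the number of *variables* as the parameter.

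Several of our steps adapt known ideas:

- The iteration in Lemma 1 is modeled on Khachiyan's rounding algorithm [13].
- Lemma 2 uses an entropy argument in the style of Milman and Pajor [17]. It then combines Pisier's ellipsoid with projections, following Giannopoulos and Milman [11].
- The packing argument in Lemma 3 is Talagrand's proof of the dual Sudakov inequality [18].
- Erosions are Gaussian analogues of convolution bodies. Transforming a convex set repeatedly while controlling its Gaussian measure recalls Banaszczyk's method [3].

We are not aware of an earlier use of iterated erosion, or of the reverse Young inequality, to control the error of an approximation scheme.

## 6 Conclusions

We showed that knapsack OPAC queries on nonnegative data have $\epsilon$-accurate answers computable in randomized time $(1/\epsilon)^{O(r)}\,\mathrm{poly}$, for any number of constraints. The exponential factor is polynomial in the $O(1/\epsilon)^r$ bound on the number of distinguishable sums, and it does not grow with the size of the relation or of the domain.

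The problem of Theorem 1 contains Exact Cover: take $0/1$ attributes and $\underline c=c=(1,\dots,1)$. A polynomial dependence on $r$ would therefore imply $\mathrm{NP}=\mathrm{RP}$. We prove no finer lower bound.

It remains open to find the best constant in the exponent and to remove the randomness. It is also open whether the same bound holds for low-rank covering constraints that come without upper bounds.
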